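# The quantum canyon glass occupies a bounded window of constraint densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum particle in $\mathbb R^N$ moves in the potential given by the squared violations of $\alpha N$ random quadratic equations. Replica calculations indicate that weak quantum fluctuations enlarge its glass phase. We determine how far this effect can go, for GOE couplings, without a spherical constraint, and with $N\to\infty$ at fixed $T>0$. In natural units, the replica overlap vanishes at every temperature if $\hbar>C\alpha^{7/4}/(1+\alpha)^2$. It is nonzero at low temperature if $\hbar<c\,\alpha^{7/4}/(1+\alpha)^2$. We also find the exact leading constants as $\alpha\to0$ and $\alpha\to\infty$. For small $\hbar$ the glass therefore extends from $\alpha\simeq(\hbar/15.5)^{4/7}$ to $\alpha\simeq(3\pi/2\hbar)^4$, where it melts again. Above a universal value of $\hbar$ there is no glass at any density or temperature.

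## Introduction

Quantum fluctuations can either melt a glass or help it to form [1]. The second possibility was found within mode coupling theory for hard spheres [2], and by the cavity method for a lattice glass [3].

In [4], Urbani found the same effect for a particle in a canyon landscape, whose classical version describes confluent tissues [5]. He solved the replica symmetric (RS) equations numerically and located the transition at the zero of the replicon eigenvalue. He also observed that quantum fluctuations confine the particle where the classical potential does not, as in Simon's $x^2y^2$ example [6]. The replicon only tests local stability, however, and the numerics cover a limited range of parameters. They do not bound the glass phase.

Rigorous work on the canyon model has concerned the classical equations [7]. The closest quantum results are for the transverse field Sherrington–Kirkpatrick model. It is glassy at low field and temperature [8], and has no overlap at any temperature for fields above 4 [9], against a numerical threshold near 1.5. The exact boundary is known for a modified model with a self-overlap counterterm [10], by a conditional second moment method. These results use bounded spins and a Gaussian energy, and the canyon model has neither.

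Here we treat the unconstrained canyon model with GOE couplings. We prove that the largest $\hbar$ compatible with a glass at some positive temperature has order $\alpha^{7/4}/(1+\alpha)^2$ for all $\alpha>0$, and we compute its asymptotics at both ends (Theorem 2). The main tool is a rigorous form of the replicon criterion (Theorem 1). It decides the phase whenever two types of saddle point do not coexist, and it rests on a second moment bound that holds all the way to the replicon threshold.

## The model

On $L^2(\mathbb R^N)$, with $M=\lfloor\alpha N\rfloor$, let
$$H=-\frac{\hbar^2}2\nabla^2+V,\qquad V=\frac1{2\epsilon}\sum_{\mu=1}^M(h_\mu-p_0)^2,\qquad h_\mu(x)=\frac{x\cdot J^\mu x}{2N}.$$
The $J^\mu$ are independent GOE matrices, with variance 1 off the diagonal and 2 on it. Ref. [4] omits the diagonal. We keep it, so that the covariance of $h_\mu$ is exactly $\frac12(x\cdot x'/N)^2$, as used in the saddle point equations of [4]. Our proofs need the resulting rotation invariance.

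We set $p_0=\epsilon=1$. For general $p_0>0$, replace $\hbar$ by $\hbar\sqrt\epsilon/p_0^{3/2}$ and $T=1/\beta$ by $T\epsilon/p_0^2$.

Let $x,x'$ be independent position measurements in the Gibbs state $\langle\cdot\rangle$, and put
$$\mathcal O_N=\mathbb E\big\langle(x\cdot x'/N)^2\big\rangle .$$
The model is *liquid* if $\mathcal O_N\to0$, and *glassy* if $\liminf\mathcal O_N>0$.

A rotation in the index $\mu$ moves the whole target onto the last constraint:
$$V=\frac12\sum_{\mu<M}h_\mu^2+\frac N2\big(y(x)-b_N\big)^2,\qquad y(x)=\frac{x\cdot Wx}{2N}.\tag{1}$$
Here $W=J^M/\sqrt N$ and $b_N=\sqrt{M/N}\to b=\sqrt\alpha$. We also write $q(x)=|x|^2/N$.

Let $\sigma$ be the semicircle law on $[-2,2]$, with moments $\sigma_k$. Fix events $\mathcal W_N$, depending only on $W$ and of probability tending to one, on which $\|W\|\to2$ and $N^{-1}\mathrm{Tr}\,W^k\to\sigma_k$ uniformly. We shall also use the standard bound $\mathbb P(\|J\|>C+t)\le e^{-cNt^2}$, where $\|J\|$ is the supremum of $N^{-1/2}\sum_\mu w_\mu\,u\cdot J^\mu u'$ over unit vectors.

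## The classical phase space

This section is for orientation and is not used in the proofs. At $\hbar=0$ the equations of [4] predict no confinement for $\alpha<1/2$ and no glass for $\alpha<1$. For $\alpha>1$ they give a glass below $T=2(1-1/\alpha)$, so the classical glass persists to arbitrarily large density.

Two estimates suggest what changes when $\hbar>0$.

- For small $\alpha$ the canyon comes closest to the origin at $q\asymp\sqrt\alpha$. The transverse zero-point energy, of order $\alpha\hbar\sqrt q$ per coordinate, pulls the particle there. It beats the localization cost $\hbar^2/q$ when $\hbar\lesssim\alpha^{7/4}$.
- For large $\alpha$ the wells have depth of order one per coordinate and curvature of order $\sqrt\alpha$. They survive zero-point motion when $\hbar\lesssim\alpha^{-1/4}$.

## Solution of the quantum model

In this section constants may depend on $\alpha,\hbar,\beta$, and $N$ is large.

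Let $\mathbb T=\mathbb R/\beta\mathbb Z$, with distance $|t-s|$. On $L^2(\mathbb T)$ let $A=-\hbar^{-2}\partial_t^2$, with eigenvalues $a_n=(2\pi n/\beta\hbar)^2$, $n\in\mathbb Z$. We identify kernels with operators and write $X\circ Y$ for the pointwise product. If $Y=\sum_j e_j\otimes e_j\ge0$ is a continuous kernel, then $X\circ Y=\sum_j e_jXe_j$ is defined for every bounded $X$, and it is positive when $X$ is.

The Feynman–Kac formula gives $Z=\mathrm{Tr}\,e^{-\beta H}=\int e^{-\int V(x(t))dt}\,d\nu$. Under the loop measure $\nu$, the time average of $x$ has Lebesgue density $(2\pi\beta\hbar^2)^{-N/2}$. The remainder $\tilde x$ has independent Gaussian coordinates with covariance $A^{-1}$. Let $|x|_*$ be the $C^{1/3}$ norm of $x/\sqrt N$.

We use two laws for $(J,x)$, a quenched one and a truncated annealed one:
$$\mathsf P=\mathbb E\langle\cdot\rangle,\qquad \mathsf P_a=\bar Z^{-1}\,\mathbb E[1_{\mathcal W_N}Z\langle\cdot\rangle],\qquad \bar Z=\mathbb E[1_{\mathcal W_N}Z].$$

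The order parameter is the sequence $\mathbf Q=(Q_k)_{k\ge0}\in C(\mathbb T^2)^{\mathbb N}$ of symmetric kernels
$$Q_k(t,s)=x(t)\cdot W^kx(s)/N,\qquad Q=Q_0 .$$
With it we associate the multiplication operator $g(t)=b-\frac12Q_1(t,t)$ and
$$D=\tfrac12Q\circ Q,\qquad K=(1+D)^{-1},\qquad \Sigma=\alpha K\circ Q,\qquad L=A+\Sigma .$$

Call $\mathbf Q$ *admissible* if:

- **(A1)** for each $f$, the numbers $(f,Q_kf)$ are the moments of a positive measure on $[-2,2]$;
- **(A2)** $Q(t,t)=q$ and $Q_1(t,t)=2y$ are constant, so that $g=b-y$;
- **(A3)** $(\phi',Q\phi')\le\hbar^2\|\phi\|^2$ for smooth $\phi$, that is, $Q\le A^{-1}$ on functions of mean zero.

A *solution* is an admissible $\mathbf Q$ satisfying
$$LQ_k=\sigma_k+gQ_{k+1}\qquad(k\ge0).\tag{2}$$
We do not assume that $Q$ depends only on $t-s$.

For $\ell\ge2g>0$ put
$$G(\ell)=\int\frac{d\sigma(\lambda)}{\ell-g\lambda}=\frac2{\ell+\sqrt{\ell^2-4g^2}}.$$
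Then $1/\ell\le G\le\min(2/\ell,1/g)$ and $\ell G=1+g^2G^2$.

**Lemma 1.** *Every solution has $g>0$, $L\ge2g$, and*
$$Q=G(L)+Q_c,\qquad Q_1=gG(L)^2+2Q_c,\tag{3}$$
*where $Q_c\ge0$ is supported on $\ker(L-2g)$.*

*Proof.* The right side of (2) is self-adjoint, so each $Q_k$ commutes with $L$, which has compact resolvent. For a unit eigenfunction with eigenvalue $\ell$, the measure $\tau$ in (A1) satisfies $(\ell-g\lambda)\tau=\sigma$. Hence $\ell\ge2|g|$, and $\tau$ is $\sigma/(\ell-g\lambda)$ plus a possible atom where $g\lambda=\ell$. If $g\le0$, all these measures have nonpositive mean. Then $y\le0$, which contradicts $g=b-y$. ∎

We call a solution *condensed* if $Q_c\ne0$, and *uncondensed* otherwise. Condensation at the spectral edge is familiar from spherical and rotor glasses [11]. An uncondensed solution satisfies
$$Q^{-1}=A+\Sigma-g^2Q,\qquad g=\frac b{1+\int D(t,s)\,ds},\qquad g\|Q\|\le1 .$$
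For translation invariant $Q$ these are the RS equations (13)–(15) of [4] and the replicon condition $\lambda_R\ge0$.

**Theorem 1.** *Fix $\alpha,\hbar,T>0$.*

*(i) If there is no uncondensed solution, the model is glassy.*

*(ii) If there is no condensed solution, the model is liquid.*

We first establish confinement.

**Lemma 2.** *Under both $\mathsf P$ and $\mathsf P_a$, every moment of $|x|_*$ stays bounded as $N\to\infty$. The laws of $\mathbf Q$ are tight, and their limits are supported on admissible sequences.*

*Proof.* We show that for some $\eta>0$
$$\mathbb E\int(1+|x|_*)^Ne^{-\int V}d\nu\le e^{CN},\qquad \mathbb EZ^{-\eta}\le e^{CN}.\tag{4}$$

Write $x=\sqrt N\rho\,\omega+\tilde x$ with $|\omega|=1$. The radial measure is $e^{O(N)}\rho^{N-1}d\rho$. By Kolmogorov's criterion and Gaussian concentration, $|\tilde x|_*>C+t$ has probability at most $e^{-cNt^2}$. Averaging over $J^1,\dots,J^{M-1}$ gives $\mathbb Ee^{-\int V}\le\det(1+D)^{-(M-1)/2}$.

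Split $Q=f\otimes f+Q^\perp$ with $f=\omega\cdot x/\sqrt N$, so that $D\ge fQ^\perp f$. If $|\tilde x|_*\le\rho/2$, then $\det(1+D)\ge(\rho/2)^{2p}\det Q^\perp_p$, where $Q_p^\perp$ is the compression to $p$ nonconstant real Fourier modes. This Wishart determinant is a constant times a product of independent variables $\chi^2_{N-j}/N$, $1\le j\le p$. Its moment of order $-aN$ is at most $e^{CN}$ for $a=\min(\alpha,1)/4$. Therefore
$$\mathbb E_{\tilde x}\det(1+D)^{-(M-1)}\le e^{CN}(1+\rho)^{-2paN}.$$
Taking $pa\ge3$ and using Cauchy–Schwarz proves the first bound in (4).

For the second, restrict to a ball $|x|_*\le C$ of $\nu$-mass $e^{O(N)}$ and apply Jensen's inequality. On this ball, in the original basis, $V(x(t))$ is a sum of $M$ squares of independent Gaussians with bounded means and variances. So $\mathbb Ee^{\eta\beta V(x(t))}\le e^{CN}$ for small $\eta$.

Now (4) gives $\bar Z\ge e^{-CN}$ and, by Hölder's inequality, both moment bounds. Arzelà–Ascoli gives tightness, and (A1) is immediate.

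For (A2), expand in eigenstates of $H$. The inequality $1-e^{-z}\le z$ and the sum rule $\sum_n(E_n-E_m)|F_{mn}|^2=\frac{\hbar^2}2(|\nabla F|^2)_{mm}$ give
$$\big\langle(F(x(t))-F(x(0)))^2\big\rangle\le\hbar^2t\,\langle|\nabla F|^2\rangle .$$
For $F=q(x)$ and $F=y(x)$ the right side has mean $O(1/N)$.

For (A3) we use Gaussian domination [12]. Applied to the periodic Trotter chain, it states that
$$\Big\langle\exp\int\dot u\cdot x\,dt\Big\rangle\le\exp\Big(\frac{\hbar^2}2\int|u|^2dt\Big)$$
for smooth $u:\mathbb T\to\mathbb R^N$, whatever the potential. Thus $X=\int\phi'x\,dt/(\hbar\|\phi\|)$ satisfies $\langle e^{w\cdot X}\rangle\le e^{|w|^2/2}$. Averaging over Gaussian $w$ gives $\langle e^{s|X|^2/2}\rangle\le(1-s)^{-N/2}$ for $0<s<1$. Hence $|X|^2/N\le1+o(1)$ in probability. ∎

Both parts of Theorem 1 use the variation $x\to x+\eta z$, with $z=W^kBx$ and the kernel of $B$ a real trigonometric polynomial. It acts on finitely many Fourier modes. The first order changes are:

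- $\mathrm{Tr}\,W^k\,\mathrm{Tr}\,B$ for the logarithm of the Jacobian;
- $N\,\mathrm{Tr}(ABQ_k)$ for the kinetic action;
- $(BQ_{k+1})(t,t)$ for $y(x(t))$, and $BQ_k+Q_kB^{\mathsf T}$ for $Q$.

Accordingly, define the continuous function
$$\mathcal R_{k,B}(\mathbf Q)=\sigma_k\mathrm{Tr}\,B-\mathrm{Tr}(LBQ_k-gBQ_{k+1}).$$
An admissible $\mathbf Q$ is a solution exactly when all $\mathcal R_{k,B}$ vanish. For two loops put $R(t,s)=x(t)\cdot x'(s)/N$. Time translation invariance of the Gibbs measure gives $\mathsf E\|R\|_2^2=\beta^2\mathcal O_N$.

**Proof of Theorem 1(i).** Suppose that $\mathcal O_N\to0$ along a subsequence, on which we may assume that $\mathbf Q$ converges in law. Let $F$ be a smooth compactly supported function of finitely many Fourier coefficients of $\mathbf Q$.

For $\mu<M$ write $h(t)=h_\mu(x(t))$, $h'(t)=h_\mu(x'(t))$ and $\delta h(t)=x(t)\cdot J^\mu z(t)/N$. For a fixed loop, $h$ has covariance $D$, and the covariance of $\delta h$ with $h$ is $Q\circ BQ_k$. Gaussian integration by parts in $J^\mu$ gives
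$$\mathsf E\,F\,(h,K\delta h)=\mathsf E\,F\Big[\mathrm{Tr}\,K(Q\circ BQ_k)-(Dh,K\delta h)+\tfrac12\big((R\circ R)h',K\delta h\big)\Big].$$
To justify this, cut off $|x|_*$ and then remove the cutoff, which is allowed because (4) holds uniformly in it.

Move the second term on the right to the left and use $(1+D)K=1$. After summing over $\mu$ and dividing by $N$, the last term is bounded by $\|R\|_2$ times a polynomial in $\|J\|,|x|_*,|x'|_*$. Hence
$$\mathsf E\,F\,\frac1N\sum_{\mu<M}(h_\mu,\delta h_\mu)=\mathsf E\,F\,\mathrm{Tr}(\Sigma BQ_k)+o(1).$$
Integration by parts in the loop along $z$ now gives $\mathsf E\,F\mathcal R_{k,B}\to0$, since the derivative of $F$ contributes $O(1/N)$. So the limit is almost surely a solution.

Finally, integration by parts in $W$ gives
$$\mathsf E\,Q_1(t,t)=\int\mathsf E\big[Q(t,s)^2g(s)-R(t,s)^2g'(s)\big]ds+o(1),$$
where $g'$ refers to $x'$. In the limit, $\mathsf E[g\,\mathrm{Tr}\,Q^2-\mathrm{Tr}\,Q_1]=0$. By (3) the bracket equals $g\,\mathrm{Tr}\,Q_c^2$, because $gG(L)=1$ on the range of $Q_c$. Thus an uncondensed solution exists. ∎

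For part (ii) we take second moments on small cells around the solutions. Fix a large $\Lambda$ and a small $\varepsilon$. Constants may now depend on $\Lambda$, but not on $\varepsilon$. Let $\mathcal K$ be the compact closure of all the $\mathbf Q$ produced by $|x|_*\le\Lambda$ and $\|W\|\le3$.

Take an uncondensed solution in $\mathcal K$. Let $G_1\ge G_2\ge\dots>0$ be the eigenvalues of $Q$, with real eigenfunctions $f_i$, and put $e(t)=(\sqrt{G_i}f_i(t))_{i\ge1}$. By (A3) and min-max, $\sum_{i>p}G_i\le\varepsilon^2$ for some $p$ independent of the solution.

Suppose a loop has a kernel $Q^x$ with $\|Q^x-Q\|_\infty<\eta$. The vectors $(NG_i)^{-1/2}\int f_ix\,dt$, $i\le p$, are then nearly orthonormal. Let $\xi$ be the $N\times p$ frame obtained from them by Gram–Schmidt, and let $\hat x(t)=\sqrt N\sum_{i\le p}e_i(t)\xi_i$. We choose $\eta$ so small that
$$|\hat x(t)|^2\le Nq,\qquad \int|x-\hat x|^2dt\le2\varepsilon^2N.\tag{5}$$
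The *cell* $U$ consists of the pairs $(W,x)$ with
$$|x|_*\le\Lambda,\qquad\|Q^x-Q\|_\infty<\eta,\qquad\|\xi^{\mathsf T}W\xi-\Theta\|_F<\varepsilon,$$
where $\Theta=\mathrm{diag}(gG_i)_{i\le p}$. Note that $0\le\Theta\le1$ and $\|\Theta\|_F\le C$. Put
$$Z_U=e^{-N\beta g^2/2}\int1_U\prod_{\mu<M}w_\mu(x)\,d\nu,\qquad w_\mu(x)=e^{-\frac12\int h_\mu(x(t))^2dt}.$$
The solution has $y=\frac12\sum_igG_ie_i(t)^2$. If $\|W\|\le3$, then (5) gives $\int|y(x(t))-y|\,dt\le C\varepsilon$ on $U$. In that case $Z_U$ is the contribution of $U$ to $Z$, up to a factor $e^{O(\varepsilon N)}$.

**Lemma 3.** *For any two cells, $\mathbb E[Z_UZ_{U'}]\le e^{C\varepsilon N}\,\mathbb EZ_U\,\mathbb EZ_{U'}$. If the pair of loops is restricted to $\|R\|_2>\delta$, with $\delta\ge C\varepsilon$, the bound gains a factor $e^{-c\delta^4N}$.*

*Proof.* Fix two loops, and let $r_1,\dots,r_p\in[0,1]$ be the singular values of $r=\xi^{\mathsf T}\xi'$. We bound each joint disorder average by the product of the two separate averages, times a factor depending on $r$.

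*The matrix $W$.* By the symmetry of the GOE density and Jensen's inequality, the condition on $W$ in one cell has probability at least $\frac12e^{-N\|\Theta\|_F^2/4}$.

For the joint probability, write $\Theta,\Theta'$ in the singular bases of $r$. Let $B_{ij}=\Theta_{ij}/(1+r_ir_j)$, define $B'$ likewise, and put $X=\xi B\xi^{\mathsf T}+\xi'B'\xi'^{\mathsf T}$. Then
$$\mathbb Ee^{\frac N2\mathrm{Tr}\,WX}=e^{N\|X\|_F^2/4},\qquad\|X\|_F^2\le\sum_{ij}(1+r_ir_j)(B_{ij}^2+B_{ij}'^2).$$
By Chernoff's bound, the logarithm of the ratio of the joint probability to the product is at most $C\varepsilon N$ plus
$$\frac N4\sum_{ij}(\Theta_{ij}^2+\Theta_{ij}'^2)\frac{r_ir_j}{1+r_ir_j}\le\frac N2\sum_i\frac{r_i^2}{1+r_i^2}.\tag{6}$$
The inequality uses $\sum_j\Theta_{ij}^2\le1$ and the convexity of $e^s/(1+e^s)$ for $s\le0$.

*The other constraints.* On $\mathbb R^N\otimes\mathbb R^N$ let
$$\mathcal M_x=\frac1{2N^2}\int(x\otimes x)(x\otimes x)^{\mathsf T}dt,\qquad\Pi_x=\frac{\mathcal M_x}{1+\mathcal M_x}.$$
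Then $\|\Pi_x\|\le1-c$ and $\mathrm{Tr}\,\Pi_x\le C$. Gaussian integration gives
$$I:=\log\frac{\mathbb E[w_\mu(x)w_\mu(x')]}{\mathbb Ew_\mu(x)\,\mathbb Ew_\mu(x')}=-\frac12\log\det(1-\Pi_x\Pi_{x'})\in[0,C].$$
The same construction with $e(t)$ in place of $x(t)/\sqrt N$ gives
$$\Pi_*=\frac12\iint K(t,s)\,(e(t)\otimes e(t))(e(s)\otimes e(s))^{\mathsf T}dt\,ds .$$
The saddle point equation controls its partial trace over either factor:
$$\mathrm{Tr}_2\,\Pi_*=\frac{Q^{1/2}\Sigma Q^{1/2}}{2\alpha}\le\frac{LQ}{2\alpha}=\frac{1+g^2Q^2}{2\alpha}\le\frac1\alpha.\tag{7}$$
The compression $\Pi$ of $\Pi_*$ to $\mathbb R^p\otimes\mathbb R^p$ obeys the same bound.

The map $\mathcal M\mapsto\mathcal M/(1+\mathcal M)$ is Lipschitz in trace norm. By (5) and the choice of $p$, $\Pi_x$ is therefore within $C\varepsilon$ in trace norm of $(\xi\otimes\xi)\Pi(\xi\otimes\xi)^{\mathsf T}$. Let $\varphi(u)=-\log(1-u)$. Using $\Pi'\le1$ and then Jensen's trace inequality, we get
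$$2I-C\varepsilon\le\mathrm{Tr}\,\varphi\big(\Pi^{1/2}(rr^{\mathsf T}\otimes rr^{\mathsf T})\Pi^{1/2}\big)\le\sum_{ij}\Pi_{ij,ij}\,\varphi(r_i^2r_j^2)\le\frac1\alpha\sum_i\varphi(r_i^4).\tag{8}$$
The last step uses $2\varphi(uu')\le\varphi(u^2)+\varphi(u'^2)$ and (7).

*The relative rotation.* The disorder averaged weight of each loop is rotation invariant. Under the product of these weights, $\xi$ and $\xi'$ are independent uniform frames. So $r$ has density $e^{o(N)}\det(1-r^{\mathsf T}r)^{(N-2p-1)/2}$.

Since $I\in[0,C]$, we may replace $(M-1)I$ by $\alpha(N-2p-1)I$ at a cost $O(p)$. With $u_i=r_i^2$, the total exponent from the density, (6) and (8) is at most $C\varepsilon N$ plus
$$\frac N2\sum_i\Big[\log(1-u_i)+\frac{u_i}{1+u_i}-\log(1-u_i^2)\Big]=-\frac N2\sum_i\int_0^{u_i}\frac{s\,ds}{(1+s)^2}\le-\frac N{16}\sum_ir_i^4 .$$
Finally, (5) gives $\|R\|_2\le C\|r\|+C\varepsilon$. ∎

**Proof of Theorem 1(ii).** We use a change of variables, as in matrix models [13]. After averaging over $J^1,\dots,J^{M-1}$, the weight of a loop is
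$$\det(1+D)^{-(M-1)/2}\exp\Big[-\frac N2\int(y-b_N)^2dt\Big].$$
On $\mathcal W_N\cap\{|x|_*\le\Lambda\}$, the map $x\to x+\eta z$ multiplies the weighted measure, Jacobian included, by $\exp N[\eta\mathcal R_{k,B}+O(\eta^2)+o(1)]$. The map is injective for small $\eta$, so the $\mathsf P_a$-integral of this factor over that set is at most one. Taking $\eta$ small and of either sign gives, for all $\Lambda$ and $\delta>0$,
$$\mathsf P_a\big(|x|_*\le\Lambda,\ |\mathcal R_{k,B}|>\delta\big)\le e^{-c'N},\qquad c'=c'(\Lambda,\delta,k,B)>0.\tag{9}$$
Thus limits under $\mathsf P_a$ are supported on solutions.

The solutions in $\mathcal K$ form a compact set, and by hypothesis all are uncondensed. Apart from $|x|_*\le\Lambda$, the conditions defining a cell describe an open neighbourhood of its solution. Choose a finite cover by such cells. Their union has $\mathsf P_a$-probability at least $1-C_1/\Lambda-o(1)$, with $C_1$ independent of $\Lambda$. Hence $\bar Z\le e^{C\varepsilon N}\max_U\mathbb EZ_U$.

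Next we combine the second moment with concentration, following Frieze's idea [14]. By Lemma 3 and Paley–Zygmund, the set where
$$Z_U\ge\tfrac12\mathbb EZ_U,\qquad\|W\|\le3,\qquad\|J\|\le C$$
has probability at least $e^{-C\varepsilon N}$. By Gaussian concentration, $J$ lies within Euclidean distance $C\sqrt{\varepsilon N}$ of this set with probability tending to one. For $q(x)\le\Lambda^2$, such a displacement changes the vector $(h_\mu)$ by at most $C\sqrt{\varepsilon N}$, and so changes $V$ by at most $C\sqrt\varepsilon N$. With probability tending to one, therefore,
$$Z\ge e^{-C\sqrt\varepsilon N}\max_U\mathbb EZ_U\ge e^{-C'\sqrt\varepsilon N}\bar Z.\tag{10}$$

Since $\varepsilon$ is arbitrary, Markov's inequality shows that the events in (9) have vanishing $\mathsf P$-probability. So quenched limits are also supported on solutions, and the cells carry $\mathsf P$-probability at least $1-C_1/\Lambda-o(1)$.

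Given $\delta$, take $\sqrt\varepsilon\ll\delta^4$. By Lemma 3, (10) and Markov's inequality, pairs of loops in the cells with $\|R\|_2>\delta$ have vanishing Gibbs weight. Letting $\Lambda\to\infty$ gives $\|R\|_2\to0$ in probability. The moment bounds of Lemma 2 then give $\mathcal O_N\to0$. ∎

## Results on the quantum model

Let $\hbar_+(\alpha)$ be the least value above which the model is liquid at every $T>0$. Let $\hbar_-(\alpha)$ be the largest value below which the model is glassy at all sufficiently small $T>0$. Clearly $\hbar_-\le\hbar_+$.

**Theorem 2.** *For the unconstrained GOE model there are absolute constants $c,C>0$ such that, for all $\alpha>0$,*
$$c\,\frac{\alpha^{7/4}}{(1+\alpha)^2}\le\hbar_-(\alpha)\le\hbar_+(\alpha)\le C\,\frac{\alpha^{7/4}}{(1+\alpha)^2}.$$
*Moreover, with $c_0=45\sqrt5\,\pi^2/64\approx15.52$,*
$$\hbar_\pm\sim c_0\,\alpha^{7/4}\quad(\alpha\to0),\qquad\hbar_\pm\sim\frac{3\pi}2\,\alpha^{-1/4}\quad(\alpha\to\infty).$$

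In particular, $\sup_\alpha\hbar_+(\alpha)$ is finite. As $\hbar\to0$, the densities at which a glass occurs fill the window
$$(\hbar/c_0)^{4/7}<\alpha<(3\pi/2\hbar)^4,$$
up to factors $1+o(1)$ at its ends.

From now on $c$ and $C$ are absolute. Put $P_s=(A+s)^{-1}$ and
$$v(s)=T\,\mathrm{Tr}\,P_s=\frac\hbar{2\sqrt s}\coth\frac{\beta\hbar\sqrt s}2 .$$
The thermal part $v(s)-\hbar/(2\sqrt s)$ decreases in $s$ and lies in $[0,T/s]$. We shall need the integrals
$$\int\frac{d\sigma}{\sqrt{2-\lambda}}=\frac8{3\pi},\qquad\int\frac{\lambda\,d\sigma}{\sqrt{2-\lambda}}=\frac{16}{15\pi}.\tag{11}$$
For a solution write $m=T\,\mathrm{Tr}\,Q_c$ and $\kappa=T\,\mathrm{Tr}\,\Sigma Q$. By (3),
$$q=T\,\mathrm{Tr}\,G(L)+m,\qquad b-g=y=\tfrac12gT\,\mathrm{Tr}\,G(L)^2+m.\tag{12}$$

**Lemma 4.** *Every solution satisfies*
$$2g\le\alpha q,\qquad q^{3/2}\ge\frac\hbar{2\sqrt\alpha},\qquad\kappa\ge\max(T,c\hbar^2/q).\tag{13}$$
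*If $\vartheta\ge\alpha q$ and $\theta\ge\max(q,\vartheta)$, then*
$$\Sigma\ge\alpha K\circ P_\vartheta\ge\alpha\Big[T\sum_n\frac{a_n}{(a_n+\theta)(a_n+\vartheta)}-\frac{C\hbar^2}{\vartheta^2}\Big],\qquad\kappa\le2\alpha\Big[\theta v(\theta)+\frac{C\hbar^2}\theta\Big].\tag{14}$$
*For $\theta=\max\{C_0(1+\alpha)q,\ T^2/\hbar^2\}$, with $C_0$ a large absolute constant,*
$$\Sigma\ge c\,\alpha\hbar/\sqrt\theta,\qquad\kappa\le C\alpha\hbar\sqrt\theta.\tag{15}$$

*Proof.* Since $0\le K\le1$, we have $0\le\Sigma\le\alpha q$. Hence $2g\le\alpha q$ and $Q\ge L^{-1}\ge P_{\alpha q}$. Taking the trace gives the bound on $q$.

In the Fourier basis, (2) gives $\beta\kappa=2\beta gy+\sum_n(1-a_nQ_{nn})$. Every term is nonnegative by (A3). Keeping those with $|n|\le z$ gives $\beta\kappa\ge z-4\pi^2z^2q/(\beta\hbar^2)$ for all $z>0$, while $n=0$ alone contributes 1. Optimizing in $z$ completes (13).

Let $d(t,s)=q-Q(t,s)$. Applying (A3) to approximate indicators of arcs gives $0\le d\le\hbar^2|t-s|/2$. As kernels,
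$$D=qQ-\tfrac12q^2+\tfrac12d\circ d .$$
The operator $S=AP_\theta=1-\theta P_\theta$ annihilates constants. By (A3) and $q\le\theta$, we have $S(1+D)S\le S+E$, where $E=\frac12S(d\circ d)S$. Therefore
$$K\ge2S-S(1+D)S\ge S-E.\tag{16}$$

The kernel of $P_s$ is the periodization of $\frac\hbar{2\sqrt s}e^{-\hbar\sqrt s|t|}$. It is positive, with mass $1/s$ and second moment at most $2/(\hbar s)^2$. Hence
$$|E(t,t')|\le C\big(\hbar^4|t-t'|^2+\hbar^2/\theta\big).$$
This gives $T\,\mathrm{Tr}\,E\le C\hbar^2/\theta$ and, by Schur's test, $\|E\circ P_\vartheta\|\le C\hbar^2/\vartheta^2$.

The operator $S\circ P_\vartheta=v(\vartheta)-\theta P_\theta\circ P_\vartheta$ takes its lowest eigenvalue on constants, and that eigenvalue is the first term in the bracket in (14). Also $\kappa=2\alpha T\,\mathrm{Tr}(1-K)$. So (16) proves both parts of (14).

For (15) take $\vartheta=\theta$. Since $z=\beta\hbar\sqrt\theta\ge1$, the modes $z\le|n|\le2z$ contribute at least $c\hbar/\sqrt\theta$ to the first bracket. By (13), $\theta^{3/2}\ge C_0^{3/2}\hbar$, which absorbs the error terms. ∎

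**Proof of Theorem 2.**

*Step 1: the liquid at large $\alpha$.* Here we use convexity directly. Brascamp–Lieb bounds play a related role in [9].

Write $V=V_0-\frac12b_N\,x\cdot Wx+M/2$, with $V_0=\frac12\sum_{\mu\le M}h_\mu^2$. For fixed $x$, $V_0$ has the law of $\frac14q^2\chi^2_M$. Let $\alpha\ge1$. A net argument and polarization of the quartic form show that, with probability tending to one,
$$\big\|\mathrm{Hess}\big(V_0-\tfrac14\alpha Nq^2\big)\big\|\le C_2\sqrt\alpha\,q\qquad\text{for all }x .$$
We work on this event and on $\mathcal W_N$. The complement is negligible by Lemma 2.

For large $\alpha$, set $\alpha'=\alpha-C_2\sqrt\alpha$ and $q_0=(2b+2)/\alpha'$. Define
$$\tilde V=V-\tfrac14\alpha'N(q_0-q)_+^2 .$$
For large $N$,
$$1\le\mathrm{Hess}\,\tilde V\le(\alpha+C\sqrt\alpha)\max(q,q_0)+2\alpha\,xx^{\mathsf T}/N-b_NW.$$
Let $\langle\cdot\rangle_\sim$ be the Gibbs state of $\tilde V$. The Brascamp–Lieb inequality [15] bounds the variance of $F$ under a density $e^{-\Phi}$ by the mean of $\nabla F\cdot(\mathrm{Hess}\,\Phi)^{-1}\nabla F$, for strictly convex $\Phi$. Applied to the discretized loop, it gives $\mathrm{Var}_\sim F(x(0))\le v(1)\langle|\nabla F|^2\rangle_\sim$. Hence $\langle xx^{\mathsf T}\rangle_\sim\le v(1)$ and $\mathrm{Var}_\sim q=O(1/N)$.

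By the Cramér–Rao inequality, the $n$-th real Fourier mode of the loop has covariance at least $(a_n+\langle\mathrm{Hess}\,\tilde V\rangle_\sim)^{-1}$. If $\langle q\rangle_\sim\le q_0$, summing over $n$ gives
$$q_0\ge\frac\hbar{2\sqrt b}\int\frac{d\sigma}{\sqrt{2+C/b-\lambda}}-o_N(1).$$
By (11), this fails once $\hbar$ exceeds a value $(\frac{3\pi}2+o_\alpha(1))\alpha^{-1/4}$ that does not depend on $T$.

For such $\hbar$ we have $\langle q\rangle_\sim>q_0$, so $\langle V-\tilde V\rangle_\sim\le\alpha N\,\mathrm{Var}_\sim q=O(1)$. Since $V\ge\tilde V$, Jensen's inequality shows that the true loop measure has bounded density with respect to the modified one. Its mean square overlap is therefore $O(1/N)$.

Thus $\hbar_+\le(\frac{3\pi}2+o(1))\alpha^{-1/4}$. Fix an absolute $\alpha_1$ beyond which $\hbar_+\le5\alpha^{-1/4}$.

*Step 2: the liquid for $\alpha\le\alpha_1$.* Suppose that $\hbar\ge\alpha^{7/4}$ and that a condensed solution exists at some $T$. Then $2g$ is an eigenvalue of $L$. So (15) gives $g\ge c\alpha\hbar/\sqrt\theta$, and (12) gives $T\le2gy\le2gb$.

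We claim that $\theta\le Cq$. Only the case $\theta=T^2/\hbar^2$ needs an argument. There $T\le\kappa\le C\alpha T$, so $\alpha\ge c$ and hence $\hbar\ge c$. Also $T^2\le4b^2g^2\le2b^3\alpha q$, because $g\le b$ and $2g\le\alpha q$. This proves the claim.

Next we show that $q\le Cb$. We may assume $q\ge2b$. Since $m\le b$, we then have $T\,\mathrm{Tr}\,G(L)\ge q/2$. By (A3), the modes $|n|>z=C\beta\hbar^2/q$ contribute at most $q/4$ to this trace. Cauchy–Schwarz on the other modes, together with (13), gives
$$q^2/16\le T(2z+1)\cdot T\,\mathrm{Tr}\,G(L)^2\le C\kappa\,T\,\mathrm{Tr}\,G(L)^2 .$$
By (12) and (15), $b\ge y\ge cgq^2/\kappa\ge cq^2/\theta\ge cq$, as required.

Finally, $c\hbar^2/q\le\kappa\le C\alpha\hbar\sqrt q$. Altogether,
$$c\,(\hbar/\alpha)^{2/3}\le q\le C\sqrt\alpha,\qquad T\le C\alpha\hbar\sqrt q.\tag{17}$$
This forces $\hbar\le C\alpha^{7/4}$. Theorem 1(ii) and Step 1 now give the upper bound for all $\alpha$.

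*Step 3: the glass.* Consider an uncondensed solution, and let $\alpha_*=\alpha/\sqrt{1+\alpha}$. We take $T$ small in terms of $\alpha$ and $\hbar$ only, using the lower bound on $q$ in (13). Then (15) gives $\Sigma\ge s:=c\alpha_*\hbar/\sqrt q$, and we may assume $2T/s\le q/2$.

Since $Q\le2L^{-1}\le2P_s$, we get $q\le\hbar/\sqrt s+q/2$. Since $gQ\le1$, we also have $y\le q/2$. Therefore
$$q^{3/2}\le C\hbar/\alpha_*,\qquad\sqrt\alpha=g+y\le\tfrac12(1+\alpha)q.\tag{18}$$
These imply $\hbar\ge c\alpha^{7/4}/(1+\alpha)^2$. Theorem 1(i) gives the lower bound for all $\alpha$.

Now let $\alpha\to\infty$. By (18), $\|D\|\le\frac12q\|Q\|\le q/s\le C/\alpha$. It follows that $g=(1-O(1/\alpha))b$ and
$$\Sigma\ge(1-C/\alpha)\alpha q\ge2g(1-C/\alpha).$$
Use min-max, compare the Matsubara sum with an integral, and apply (11):
$$\frac{2g}\alpha\le q\le\frac Tg+\frac\hbar{2\pi}\int_{\mathbb R}G\big(\max\{2g,\ k^2+2g(1-C/\alpha)\}\big)\,dk=\frac Tg+(1+o(1))\frac{4\hbar}{3\pi\sqrt g}.$$
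For small $T$ this requires $\hbar\ge(\frac{3\pi}2-o(1))\alpha^{-1/4}$, which matches Step 1.

*Step 4: the constant at small $\alpha$.* Let $\alpha\to0$ along solutions of one of two kinds:

- condensed, with $\hbar\ge\alpha^{7/4}$;
- uncondensed, with $\hbar\le16\alpha^{7/4}$, and with $T\le\alpha^4$ as small as Step 3 requires.

By (17) or (18),
$$\hbar\asymp\alpha^{7/4},\qquad q\asymp\alpha^{1/2},\qquad T\le C\alpha^3 .$$
Apply (14) with $\theta=q$ and $\vartheta=\alpha^{1/3}q$. The first term in its first bracket equals $(qv(q)-\vartheta v(\vartheta))/(q-\vartheta)$. We obtain a number $\zeta\sim\alpha\hbar/(2\sqrt q)\asymp\alpha^{5/2}$ such that
$$\alpha K\circ P_\vartheta\ge\zeta,\qquad\kappa\le(2+o(1))\zeta q .$$

We show that $L$ can be replaced by $A+\zeta$ in (12). Put $\Delta=\Sigma-\zeta$, so that $0\le\Delta\le\alpha q$. We have $v(\vartheta)=o(q)$ and
$$T\,\mathrm{Tr}\,\Sigma P_\vartheta=T\,\mathrm{Tr}\,[(\alpha K\circ P_\vartheta)Q]\ge\zeta q .$$
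Hence $T\,\mathrm{Tr}\,\Delta(Q-P_\vartheta)=o(\zeta q)$.

For $X=P_\zeta-L^{-1}\ge0$, the resolvent identity gives
$$(\vartheta-\zeta)\,\mathrm{Tr}\,[P_\vartheta(A+\zeta)X]=\mathrm{Tr}\,\Delta(L^{-1}-P_\vartheta)+\mathrm{Tr}\,\Delta L^{-1}\Delta P_\vartheta .$$
The left side is at least $\frac12\zeta\,\mathrm{Tr}\,X$. Since $L^{-1}\le Q$, the first term on the right is $o(\beta\zeta q)$, and the second is at most $\beta\kappa\,\alpha q/\vartheta=o(\beta\zeta q)$. Thus the ordered eigenvalues $u_j\le u_j'$ of $L^{-1}$ and $P_\zeta$ satisfy
$$T\sum_j(u_j'-u_j)=o(q),\qquad T\sum_ju_j'\le q+o(q).\tag{19}$$

For fixed $\eta>0$, at least $c\sqrt\eta\,\beta\zeta q$ of the $u_j'$ exceed $1/((1+\eta)\zeta)$. All the $u_j$ are at most $1/(2g)$. So (19) forces $2g\le(1+o(1))\zeta$. Put $\bar g=\min(g,\zeta/2)$.

Both $G(1/u)$ and $gG(1/u)^2$ have the form $u\psi(gu)$, with $\psi$ bounded and $\frac12$-Hölder on $[0,\frac12]$. Therefore
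$$|u_j\psi(gu_j)-u_j'\psi(\bar gu_j')|\le C\sqrt{u_j'(u_j'-u_j)}+o(1)\,u_j' .$$
Sum over $j$, using (19) and Cauchy–Schwarz. Since $g=o(q)$, (12) becomes
$$q=m+\int v(\zeta-\bar g\lambda)\,d\sigma+o(q),\qquad b=m+\frac12\int\lambda\,v(\zeta-\bar g\lambda)\,d\sigma+o(q).\tag{20}$$
By (11), at $T=0$ and $\bar g=\zeta/2$ the two integral terms equal $q_1$ and $q_1/5$, where
$$q_1=\frac{4\hbar}{3\pi\sqrt{\zeta/2}}\sim q_*^{3/4}q^{1/4},\qquad q_*=\Big(\frac{64\,\hbar}{9\pi^2\alpha}\Big)^{2/3}.$$

For a condensed solution $2g\ge\zeta$, so $\bar g=\zeta/2$. Both $m$ and the thermal part of $v$ increase the right sides of (20). Up to factors $1+o(1)$, we get $q\ge q_1$, hence $q_1\ge q_*$, and so $5b\ge q_*$.

For an uncondensed solution $m=0$, and the thermal contributions are $O(T/\zeta)=o(q)$. The zero-point contributions increase with $\bar g$, as their power series show. Up to factors $1+o(1)$, we get $q\le q_1$, hence $q_1\le q_*$, and so $5b\le q_*$.

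The equation $q_*=5b$ is $\hbar=c_0\alpha^{7/4}$, and $1<c_0<16$. The two parts of Theorem 1 now give $\hbar_\pm\sim c_0\alpha^{7/4}$. ∎

## Conclusions and perspectives

The quantum enhancement of glassiness found in [4] has a sharp limit in the unconstrained GOE model. For small $\hbar$ it lowers the onset of the glass to $\alpha\simeq(\hbar/c_0)^{4/7}$, and no choice of positive temperature lowers it further. At high density the effect is reversed, since any $\hbar>0$ removes the glass once there are enough constraints.

We have not shown that $\hbar_-=\hbar_+$ at fixed $\alpha$, and Theorem 1 gives no information where condensed and uncondensed solutions coexist. Glassiness here means a nonzero overlap. The full replica symmetry breaking predicted in [4] is not addressed, and neither are the zero-diagonal ensemble or the limit $T\to0$ taken before $N\to\infty$.

The spherical model needs a further idea. Its Lagrange multiplier can be negative, and then the bound (7) no longer follows from the saddle point equation. A replacement for (7) would help decide whether a discontinuous transition can precede the replicon instability in that model.
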